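\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theor}[defn]{Theorem}
\newtheorem{pro}[defn]{Proposition}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{coro}[defn]{Corollary}

\newcommand{\folpb}{\mathsf{FOLPb}}
\newcommand{\fojt}{\mathsf{FOJT45}}
\newcommand{\fosb}{\mathsf{FOS4b}}
\newcommand{\fosf}{\mathsf{FOS4}}
\newcommand{\fosv}{\mathsf{FOS5}}
\newcommand{\jb}{\mathsf{b}}
\newcommand{\jq}{\mathord{?}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\js}[2]{#1\mathord{:}_{#2}\,}
\newcommand{\JL}{\mathsf{J}}
\newcommand{\ML}{\mathsf{L}}
\newcommand{\SL}{\mathsf{S}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\fv}{\mathit{fv}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\ran}{\mathrm{ran}\,}
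\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Qu}{\mathrm{Qu}}
\newcommand{\Rl}{\mathrm{Re}}
\newcommand{\Rig}{\mathrm{Rig}}

\title{Nesting the Barcan operator in first-order justification logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first-order justification logic $\folpb$ makes the Barcan formula explicit through an operator $\jb$ that resembles an $\omega$-rule. In $\fojt$ this work is done by the negative introspection operator $\jq$. We ask how deeply these operators must be nested in order to realize a given modal theorem. We work without equality or function symbols, and with an axiomatically appropriate constant specification closed under substitution. The least depth is characterized by provability in a polymodal logic. If each negatively occurring boxed subformula has at most one free variable, then depth one suffices for $\jb$ and depth two for $\jq$. The Barcan formula needs depth two for $\jq$, so the explicit form of Prior's derivation is optimal in depth. With two free variables the depths have no computable bound, and we determine exactly which pairs of depths occur. For sentences that carry a classical implication across $\Box$ by means of rigid predicates, the depth is the quantifier complexity of the simplest interpolant in those predicates.
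\end{abstract}

\section{Introduction}

A justification logic replaces the modal assertion $\Box\varphi$ by assertions $t{:}\varphi$, in which the term $t$ records a reason for $\varphi$. A \emph{realization} of a modal formula supplies such a term for each of its boxes. Artemov showed that every theorem of $\mathsf{S4}$ has a realization provable in the Logic of Proofs \cite{Art}, and Artemov and Yavorskaya did the same for first-order $\mathsf{S4}$ without the Barcan formula \cite{AY}. Fitting developed a semantic method for results of this kind \cite{Fit05,Fit13,Fit16}. A recent account of the first-order systems is in \cite{YP}.

Fitting and Salvatore \cite{FS} introduced two logics for constant domains. The first, $\folpb$, has an operator $\jb$ that turns a term justifying every instance of $\varphi(y)$ into one justifying $\forall y\varphi(y)$. They compare it to the $\omega$-rule. In the second, $\fojt$, they define $\jb$ by following Prior's derivation of the Barcan formula in $\mathsf{S5}$ \cite{Prior}. Their term is $r\cdot\jq((c_2\cdot c_1)\cdot\jq t)$, with one use of negative introspection inside another.

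The comparison with the $\omega$-rule suggests a question which, as far as we know, has not been raised. \emph{How deeply must $\jb$ be nested in a realization?} The same can be asked of $\jq$, beginning with whether both occurrences in the term above are needed. We call the least depths the \emph{ranks} $\rk_\jb(\varphi)$ and $\rk_{\jq}(\varphi)$. They also count the distinct applications of the operator that a realization must contain (Proposition~\ref{counting}).

The answer depends on the \emph{width} of $\varphi$, the largest number of free variables in a negatively occurring subformula $\Box\psi$. We use the language of \cite{FS}, and an axiomatically appropriate constant specification closed under substitution. The largest ranks are then as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & width $0$ & width $1$ & width $2$\\\hline
$\rk_\jb$, on theorems of constant domain $\mathsf{S4}$ & $0$ & $1$ & no computable bound\\
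$\rk_{\jq}$, on theorems of first-order $\mathsf{S5}$ & $1$ & $2$ & no computable bound
\end{tabular}
\end{center}
The Barcan formula attains both values in the middle column. On theorems of constant domain $\mathsf{S4}$, the pairs $(\rk_\jb,\rk_{\jq})$ that occur are exactly $(0,0)$ and the $(m,n)$ with $1\le n\le 2m$.

Two theorems lie behind this. Theorem~\ref{main} characterizes the rank of any sentence by provability in a polymodal logic. Its limiting case is the realization property left for future work in \cite{FS}. Theorem~\ref{interp} shows that, on a natural class of sentences, $\rk_\jb$ counts the nested universal quantifiers needed in a classical interpolant, while $\rk_{\jq}$ counts the quantifier alternations.

Several ingredients have earlier sources. Quasi-realizations, and the way they are condensed into realizations, are due to Fitting \cite{Fit05,Fit13,Fit16}. Numerically labelled modalities were used to study realization by Wang \cite{Wang}, and our indexed form of negative introspection is an axiom of Japaridze's provability logic (see \cite{Boolos}). Our semantics is related to those of Ghilardi \cite{Ghi} and of Skvortsov and Shehtman \cite{SS}, and uses standard arguments about saturated models.

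\section{Languages and Axiom Systems}

We treat the two logics together. Throughout, $o$ is one of the operators $\jb$, $\jq$. We write $\JL_\jb$ for $\folpb$ and $\JL_{\jq}$ for $\fojt$.

\begin{defn}[Language]
The terms and formulas of $\JL_o$ are given by
\begin{align*}
t&::=p\mid c\mid t\cdot t\mid t+t\mid {!t}\mid \gen_x(t)\mid o(t),\\
\varphi&::=P(x_1,\dots,x_n)\mid\bot\mid\varphi\to\varphi\mid\forall x\varphi\mid\js{t}{X}\varphi .
\end{align*}
Here $p$ is a justification variable, $c$ a justification constant, and $X$ a finite set of individual variables. The language is countable, with infinitely many predicate symbols of each arity. The other connectives and $\exists$ are abbreviations.

We put $\fv(\js{t}{X}\varphi)=X$, so the variables of $\varphi$ outside $X$ are bound. The subscript of $\gen_x$ is not an occurrence of $x$. A variable $y$ is free for $x$ in $\js{t}{X}\varphi$ if either $x\notin X$, so that there is nothing to replace, or $y$ is free for $x$ in $\varphi$ and $y\notin\fv(\varphi)\setminus X$. The notation $Xy$ means $X\cup\{y\}$ with $y\notin X$.
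\end{defn}

\begin{defn}[Axiom systems]
Both logics have the rules of modus ponens and generalization, and the axioms \textbf{A1}--\textbf{B5} below. In addition $\JL_\jb$ has \textbf{Bb}, and $\JL_{\jq}$ has \textbf{B6}.
\begin{center}
\begin{tabular}{ll}
\textbf{A1} & the usual axioms of classical first-order logic\\
\textbf{A2} & $\js{t}{Xy}\varphi\to\js{t}{X}\varphi$, if $y\notin\fv(\varphi)$\\
\textbf{A3} & $\js{t}{X}\varphi\to\js{t}{Xy}\varphi$\\
\textbf{B1} & $\js{t}{X}\varphi\to\varphi$\\
\textbf{B2} & $\js{t}{X}(\varphi\to\psi)\to(\js{s}{X}\varphi\to\js{(t\cdot s)}{X}\psi)$\\
\textbf{B3} & $\js{t}{X}\varphi\to\js{(t+s)}{X}\varphi$ and $\js{s}{X}\varphi\to\js{(t+s)}{X}\varphi$\\
\textbf{B4} & $\js{t}{X}\varphi\to\js{{!t}}{X}\js{t}{X}\varphi$\\
\textbf{B5} & $\js{t}{X}\varphi\to\js{\gen_x(t)}{X}\forall x\varphi$, if $x\notin X$\\
\textbf{Bb} & $\forall y\,\js{t}{Xy}\varphi\to\js{\jb(t)}{X}\forall y\varphi$\\
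\textbf{B6} & $\neg\js{t}{X}\varphi\to\js{\jq t}{X}\neg\js{t}{X}\varphi$
\end{tabular}
\end{center}
A \emph{constant specification} $\CS$ is a set of formulas $\js{c}{\emptyset}\psi$ with $\psi$ an axiom. Its members may also be used in proofs.
\end{defn}

From now on $\CS$ is fixed. We assume that it is \emph{axiomatically appropriate}: every axiom has a constant. We also assume that it is \emph{closed under substitution} of terms for justification variables, so that the set of theorems is too. The specification containing all the formulas $\js{c}{\emptyset}\psi$ is an example. Since it includes every other one, our lower bounds hold for arbitrary constant specifications.

\begin{defn}[Depth]
Variables and constants have \emph{depth} $0$. We put $d(t\cdot s)=d(t+s)=\max(d(t),d(s))$, $d({!t})=d(\gen_x(t))=d(t)$, and $d(o(t))=d(t)+1$. A term is \emph{basic} if it has depth $0$ and contains no justification variable. We write $[t]\varphi$ for $\js{t}{\fv(\varphi)}\varphi$.
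\end{defn}

The following is the internalization property of \cite{AY}, with attention to depth.

\begin{lemma}[Internalization]\label{lift}
\leavevmode
\begin{enumerate}
\item If $\vdash\psi$, then $\vdash\js{e}{\emptyset}\psi$ for some basic $e$.
\item If $\vdash\beta_1\wedge\dots\wedge\beta_m\to\gamma$, where $m\ge0$, there is a basic $e$ such that, for all terms $t_i$,
\[\vdash[t_1]\beta_1\wedge\dots\wedge[t_m]\beta_m\to[e\cdot t_1\cdots t_m]\gamma .\]
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is by induction on proofs. Use $\CS$ for axioms, \textbf{B4} for members of $\CS$, \textbf{B2} for modus ponens, and \textbf{B5} for generalization. For item 2, apply item 1 to $\beta_1\to\dots\to\beta_m\to\gamma$. Enlarge the subscripts by \textbf{A3} to the set of all free variables involved, apply \textbf{B2}, and remove the surplus variables by \textbf{A2}.
\end{proof}

Modal formulas are built from atoms by $\bot,\to,\forall,\Box$. An occurrence of a subformula is \emph{negative} if it lies in the antecedents of an odd number of implications, and \emph{positive} otherwise.

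\begin{defn}[Rank and width]
A \emph{realization} of a modal sentence $\varphi$ results from replacing each occurrence of $\Box$ by some $[t]$, where the negative occurrences receive distinct justification variables. The \emph{rank} $\rk_o(\varphi)$ is the least $n$ such that $\JL_o$ proves a realization of $\varphi$ whose terms have depth at most $n$. It is $\infty$ if there is no provable realization. The \emph{width} of $\varphi$ is the least $w\geq 0$ such that every negatively occurring subformula $\Box\psi$ has at most $w$ free variables.
\end{defn}

One could count the applications of $o$ instead of measuring their nesting. This gives the same number.

\begin{pro}[Counting applications]\label{counting}
If $\rk_o(\varphi)=n<\infty$, then $n$ is the least number of distinct subterms of the form $o(t)$ in a provable realization of $\varphi$.
\end{pro}

\begin{proof}
A term of depth at least $n$ has at least $n$ such subterms. Conversely, fix a proof of a realization $\chi$ of depth $n$. For $k<n$, let $T_k$ be the set of terms $t$ of depth $k$ such that $o(t)$ occurs in $\chi$. Take new variables $q,q'$. Define a translation $h$ of terms, by recursion on depth and then length:
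\[
h(p)=p,\qquad h(c)=q',\qquad h(o(t))=q\cdot o(u_k)\ \text{ for }t\in T_k,
\]
where $u_k$ is the sum of the terms ${!h(s)}$ with $s\in T_k$. In all other cases $h$ commutes with the operations. Apply $h$ to formulas by translating their terms.

Consider the finitely many axioms that occur in the proof, as lines or inside lines from $\CS$. Their images are axioms, except for instances of \textbf{Bb} or \textbf{B6} with $t\in T_k$. For such an instance, let $\eta$ be the image of the assertion $\js{t}{Xy}\xi$ or $\js{t}{X}\xi$ in its antecedent. Then $\vdash\eta\leftrightarrow[u_k]\eta$. So, in the respective cases, the following are theorems:
\begin{align*}
&\forall y\,\eta\to\js{\jb(u_k)}{X}\forall y\,\eta, && \psi=(\forall y\,\eta\to\forall y\,h(\xi));\\
&\neg\eta\to\js{\jq u_k}{X}\neg[u_k]\eta, && \psi=(\neg[u_k]\eta\to\neg\eta).
\end{align*}
By \textbf{A3} and \textbf{B2}, the image of the instance is provably implied by $\js{q}{\emptyset}\psi$. By Lemma~\ref{lift} and \textbf{B3}, there is one basic $e$ with $\vdash\js{e}{\emptyset}\psi$ for all these $\psi$. Theorems are closed under substitution, so putting $e$ for $q$ turns the images of all our axioms into theorems.

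In the same way one basic $e'$ justifies all the resulting theorems. Putting $e'$ for $q'$ turns the images of the lines from $\CS$ into theorems as well. Hence the image of $\chi$ is a provable realization, and its applications of $o$ are the $n$ terms coming from $o(u_0),\dots,o(u_{n-1})$.
\end{proof}

\section{Stratified Modal Logics}

The usual forgetful projection discards terms entirely. We shall retain their depth.

\begin{defn}[Stratified logic]
The logic $\SL_o$ has modalities $\Box_0,\Box_1,\dots$. It extends classical first-order logic by necessitation and the $\mathsf{S4}$ axioms for each $\Box_k$, by $\Box_k\varphi\to\Box_{k+1}\varphi$, and by
\[
\forall y\,\Box_k\varphi\to\Box_{k+1}\forall y\varphi\quad\text{if }o=\jb,
\qquad\qquad
\neg\Box_k\varphi\to\Box_{k+1}\neg\Box_k\varphi\quad\text{if }o=\jq .
\]
Erasing the indices in these axioms and rules gives a logic $\ML_o$. Thus $\ML_\jb$ is $\fosb$, first-order $\mathsf{S4}$ with the Barcan formula, and $\ML_{\jq}$ is $\fosv$. Without either displayed axiom we get $\fosf$.

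For a modal sentence $\varphi$, let $\varphi^{[n]}$ result from replacing its negative boxes by $\Box_0$ and its positive boxes by $\Box_n$.
\end{defn}

\begin{pro}[Projection]\label{proj}
If $\rk_o(\varphi)\le n$, then $\SL_o\vdash\varphi^{[n]}$.
\end{pro}

\begin{proof}
Let $(\cdot)^\circ$ fix atoms and $\bot$ and commute with $\to$ and $\forall$. Put
\[(\js{t}{X}\psi)^\circ=\Box_{d(t)}\forall\vec z\,\psi^\circ,\]
where $\vec z$ lists $\fv(\psi)\setminus X$ in a fixed order. We show that theorems of $\JL_o$ go to theorems of $\SL_o$.

The translation introduces no free variables and commutes with permitted substitutions of individual variables. This deals with \textbf{A1} and the rules. Up to vacuous quantifiers, $\forall\vec z$ binds all variables outside $X$. So \textbf{A2}, \textbf{A3} and \textbf{B5} follow from classical logic under a box. The same holds for \textbf{B2} and \textbf{B3}, after raising indices to their maximum. Axioms \textbf{B1} and \textbf{B4} follow from the $\mathsf{S4}$ axioms, and \textbf{B6} becomes an axiom of $\SL_{\jq}$. Axiom \textbf{Bb} becomes $\forall y\Box_k\forall\vec z\psi^\circ\to\Box_{k+1}\forall\vec z\forall y\psi^\circ$, a theorem of $\SL_\jb$. Members of $\CS$ follow by generalization and necessitation.

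A realization of depth at most $n$ translates to $\varphi$ with index $0$ on negative boxes and indices at most $n$ on positive ones. Raising the index of a positive box preserves provability.
\end{proof}

Prior's argument raises the index by two.

\begin{lemma}\label{priorlemma}
$\SL_{\jq}\vdash\forall y\,\Box_k\varphi\to\Box_{k+2}\forall y\varphi$.
\end{lemma}

\begin{proof}
Let $\psi$ be the antecedent, and write $\Diamond_j$ for $\neg\Box_j\neg$. Each of $\Diamond_{k+1}\psi$, $\Diamond_{k+1}\Box_k\varphi$, $\Box_k\varphi$, $\varphi$ implies the next. Hence $\vdash\Diamond_{k+1}\psi\to\forall y\varphi$. Also $\psi$ implies $\Diamond_{k+1}\psi$, which implies $\Box_{k+2}\Diamond_{k+1}\psi$.
\end{proof}

\section{Language Extension}

We need models both for the converse of Proposition~\ref{proj} and for lower bounds. In this section and the next two, the \emph{base logic} is either $\JL_o$ or classical first-order logic without justification terms.

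Fix a set $\V$ of $2^{\aleph_0}$ new symbols, called \emph{witnesses}, and one more witness $*\notin\V$. A \emph{Henkin formula} results from a formula by replacing the free occurrences of some variables, including occurrences in subscripts $X$, by witnesses. It is \emph{closed} if no free variable remains, and \emph{over $U$} if its witnesses belong to $U$. For a Henkin formula $\beta$, the subscript of $[t]\beta$ consists of the free variables and the witnesses of $\beta$.

A Henkin formula counts as provable if it becomes a theorem when its distinct witnesses are replaced by distinct new variables. By generalization and instantiation, the choice of variables is immaterial, and every Henkin instance of a theorem is provable. Thus classical reasoning, generalization on a witness, and Lemma~\ref{lift} are available. For a witness $a$ we write $\exists a\,\theta$ for $\exists z\,\theta(z/a)$, where $z$ is the first variable not occurring in $\theta$, and similarly for $\forall a\,\theta$.

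\begin{defn}[World]
A \emph{world} is a maximally consistent set $\Gamma$ of closed Henkin formulas over $\V$ that is \emph{saturated}, in the following sense. Suppose $U\subseteq\V$ is finite, $\Phi$ is a set of closed formulas over $U\cup\{*\}$, and $\exists{*}\bigwedge\Phi_0\in\Gamma$ for every finite $\Phi_0\subseteq\Phi$. Then $\Phi(a/{*})\subseteq\Gamma$ for some $a\in\V\setminus U$.
\end{defn}

Saturation takes the place of the property of admitting instantiation in \cite{FS}. By enlarging $U$, we can choose $a$ outside any given finite set. A universal formula belongs to a world just when all its instances do.

\begin{pro}[Expansion]\label{expansion}
Every consistent set of closed formulas over a finite subset of $\V$ is contained in a world.
\end{pro}

\begin{proof}
Write $\V$ as the union of a chain $V_0\subseteq V_1\subseteq\cdots$, where $V_0$ is the given finite set and each $V_{i+1}\setminus V_i$ has size $2^{\aleph_0}$. Extend the given set to a maximally consistent $\Gamma_0$ over $V_0$.

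Suppose $\Gamma_i$ is maximally consistent over $V_i$. At most $2^{\aleph_0}$ pairs $(U,\Phi)$ with $U\subseteq V_i$ satisfy the hypothesis of saturation for $\Gamma_i$. Give each its own witness $a\in V_{i+1}\setminus V_i$, and add all the sets $\Phi(a/{*})$ to $\Gamma_i$. If the result were inconsistent, $\Gamma_i$ would refute some $\phi_1(a_1)\wedge\dots\wedge\phi_m(a_m)$, with distinct new witnesses $a_j$ and with each $\exists{*}\,\phi_j\in\Gamma_i$. Generalizing on the $a_j$ would make $\Gamma_i$ inconsistent. So the result extends to a maximally consistent $\Gamma_{i+1}$ over $V_{i+1}$. Every finite $U$ lies in some $V_i$, so $\bigcup_i\Gamma_i$ is a world.
\end{proof}

\section{Semantics}

\begin{defn}[Arrows and truth]
An \emph{arrow} $f\colon\Gamma\to\Delta$ consists of two worlds and a one-one function $f$ from a finite subset of $\V$ into $\V$. Restrictions and extensions of $f$ have the same two worlds, and $f^{-1}$ goes from $\Delta$ to $\Gamma$. For $\varphi$ over $\dom f$, we write $f\varphi$ for the result of applying $f$ to its witnesses.

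Each set $\F$ of arrows gives a modality $\Box_\F$. Truth of closed modal formulas over $\V$ is defined as follows, with the classical clauses for $\bot$ and $\to$.
\begin{itemize}
\item $\Gamma\Vdash P(\vec a)$ iff $P(\vec a)\in\Gamma$.
\item $\Gamma\Vdash\forall x\varphi(x)$ iff $\Gamma\Vdash\varphi(a)$ for all $a\in\V$.
\item $\Gamma\Vdash\Box_\F\varphi$ iff $\Delta\Vdash f\varphi$ for every $f\colon\Gamma\to\Delta$ in $\F$ such that $\varphi$ is over $\dom f$.
\end{itemize}
A formula is \emph{valid} if all its closed instances over $\V$ are true at all worlds.
\end{defn}

\begin{defn}[Frame]
An \emph{$o$-frame} is a sequence $\F_0\supseteq\F_1\supseteq\cdots$ of sets of arrows. Each $\F_k$ must contain all identity arrows $\mathrm{id}_U\colon\Gamma\to\Gamma$ and be closed under restriction and composition. We also require the first condition below, and the one named by $o$.
\begin{itemize}
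\item[] \textbf{Extension Condition.} If $f\in\F_k$ and $a\notin\dom f$, then $f\cup\{a\mapsto a'\}\in\F_k$ for some $a'$.
\item[] \textbf{$\jb$ Condition.} If $f\in\F_{k+1}$ and $a'\notin\ran f$, then $f\cup\{a\mapsto a'\}\in\F_k$ for some $a$.
\item[] \textbf{$\jq$ Condition.} If $f\in\F_{k+1}$, then $f^{-1}\in\F_k$.
\end{itemize}
A set $\F$ is a \emph{constant $o$-frame} if $\F,\F,\dots$ is an $o$-frame.
\end{defn}

\begin{theor}[Soundness]\label{sound}
In an $o$-frame every theorem of $\SL_o$ is valid, with $\Box_k$ read as $\Box_{\F_k}$. In a constant $o$-frame $\F$ every theorem of $\ML_o$ is valid, with $\Box$ read as $\Box_\F$.
\end{theor}

\begin{proof}
We check the axioms and rules, which proves both statements. The classical ones are immediate. Necessitation preserves validity because an arrow sends closed instances of a formula to closed instances.

Suppose $\Box_k(\varphi\to\psi)$ and $\Box_k\varphi$ hold at $\Gamma$, and let $f\colon\Gamma\to\Delta$ in $\F_k$ be defined on the witnesses of $\psi$. Extend it within $\F_k$ to those of $\varphi$. This gives $\Delta\Vdash f\psi$. Identity arrows give $\Box_k\varphi\to\varphi$. Restriction and composition give $\Box_k\varphi\to\Box_k\Box_k\varphi$. The inclusion $\F_{k+1}\subseteq\F_k$ gives $\Box_k\varphi\to\Box_{k+1}\varphi$.

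For the last axiom, let $f\colon\Gamma\to\Delta$ in $\F_{k+1}$ be defined on the witnesses of $\varphi$. Suppose $o=\jb$ and $\Gamma\Vdash\forall y\Box_k\varphi(y)$. Given $a'\in\V$, there are $g\supseteq f$ in $\F_k$ and $a$ with $g(a)=a'$. From $\Gamma\Vdash\Box_k\varphi(a)$ we get $\Delta\Vdash(f\varphi)(a')$. So $\Delta\Vdash f\forall y\varphi$.

Suppose $o=\jq$ and $\Delta\Vdash\Box_kf\varphi$. Then $\Delta\Vdash\Box_k\Box_kf\varphi$, and the arrow $f^{-1}$ gives $\Gamma\Vdash\Box_k\varphi$. This is the contrapositive of what is required.
\end{proof}

\section{Hierarchies}

We obtain frames by specifying which formulas an arrow must preserve.

\begin{defn}[Hierarchy]
An \emph{$o$-hierarchy} is a sequence $\Theta_0\subseteq\Theta_1\subseteq\cdots$ of sets of closed Henkin formulas of the base logic. Each must contain $\top,\bot$ and be closed under $\wedge$, $\vee$, $\exists a$, and one-one renaming of witnesses. Moreover, for $\theta\in\Theta_k$ we require $\forall a\,\theta\in\Theta_{k+1}$ if $o=\jb$, and $\neg\theta\in\Theta_{k+1}$ if $o=\jq$.

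Given a hierarchy, $\A_k$ is the set of arrows $f\colon\Gamma\to\Delta$ such that $f\theta\in\Delta$ for all $\theta\in\Gamma\cap\Theta_k$ over $\dom f$.
\end{defn}

\begin{pro}\label{frame}
For every $o$-hierarchy, $\A_0,\A_1,\dots$ is an $o$-frame. The witnesses supplied by the Extension Condition and, when $o=\jb$, by the $\jb$ Condition can be chosen outside any given finite set.
\end{pro}

\begin{proof}
The inclusions and the claims about identities, restrictions and compositions are immediate. Let $f\colon\Gamma\to\Delta$ have domain $U$.

\textbf{Extension Condition.} Let $f\in\A_k$ and $a\notin U$. Put $f^*=f\cup\{a\mapsto *\}$, and let $\Phi$ consist of the $f^*\theta$ with $\theta\in\Gamma\cap\Theta_k$ over $U\cup\{a\}$. This set is closed under conjunction. For each such $\theta$ we have $\exists a\,\theta\in\Gamma\cap\Theta_k$, so its image $\exists{*}\,f^*\theta$ is in $\Delta$. Saturation of $\Delta$ gives $a'\notin\ran f$ with $\Phi(a'/{*})\subseteq\Delta$, as required.

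\textbf{$\jb$ Condition.} Let $f\in\A_{k+1}$ and $a'\notin\ran f$. Let $\Psi$ consist of those $\theta\in\Theta_k$ over $U\cup\{*\}$ whose image under $f\cup\{*\mapsto a'\}$ is not in $\Delta$. This set is closed under disjunction. If $\theta\in\Psi$ then $f(\forall{*}\,\theta)\notin\Delta$. Since $\forall{*}\,\theta\in\Theta_{k+1}$, it follows that $\exists{*}\,\neg\theta\in\Gamma$. Saturation of $\Gamma$ gives $a\notin U$ with $\theta(a/{*})\notin\Gamma$ for all $\theta\in\Psi$. Now let $\theta'\in\Theta_k$ be over $U\cup\{a\}$. If its image under $f\cup\{a\mapsto a'\}$ is not in $\Delta$, then $\theta'({*}/a)\in\Psi$, and so $\theta'\notin\Gamma$.

\textbf{$\jq$ Condition.} Let $f\in\A_{k+1}$, and let $\theta\in\Theta_k$ be over $\ran f$. If $f^{-1}\theta\notin\Gamma$, then $\neg f^{-1}\theta\in\Gamma\cap\Theta_{k+1}$, so $\theta\notin\Delta$.
\end{proof}

\begin{pro}[Canonical hierarchy]\label{canonical}
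Let the base logic be $\JL_o$. Let $\Theta_k$ be the set of closed Henkin formulas $\theta$ such that $\vdash\theta\to[t]\theta$ for some $t$ with $d(t)\le k$. This is an $o$-hierarchy, and $\Theta_0$ contains every closed $[p]\beta$ with $p$ a justification variable.
\end{pro}

\begin{proof}
The last statement is \textbf{B4}. Renaming and $\bot$ are trivial. Lemma~\ref{lift} handles $\top$ and $\wedge$ and, with \textbf{B3}, also $\vee$.

Suppose $\vdash\theta\to[t]\theta$. Applying Lemma~\ref{lift} to $\theta\to\exists a\,\theta$ gives $\vdash\theta\to[e\cdot t]\exists a\,\theta$. As $a$ is absent from the consequent, $\vdash\exists a\,\theta\to[e\cdot t]\exists a\,\theta$.

If $o=\jb$, generalization and \textbf{Bb} give $\vdash\forall a\,\theta\to[\jb(t)]\forall a\,\theta$. Here \textbf{A3} is also used if $a$ does not occur in $\theta$. If $o=\jq$, then \textbf{B1} and \textbf{B6} give $\vdash\neg\theta\to[\jq t]\neg[t]\theta$. Applying Lemma~\ref{lift} to $\neg[t]\theta\to\neg\theta$ yields $\vdash\neg\theta\to[e'\cdot\jq t]\neg\theta$ for a basic $e'$.
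\end{proof}

Put $\Theta_\omega=\bigcup_k\Theta_k$, and define $\A_\omega$ from it as before. The sequence $\Theta_\omega,\Theta_\omega,\dots$ is a hierarchy, so $\A_\omega$ is a constant $o$-frame.

\section{Realization with Bounded Depth}

In this section the base logic is $\JL_o$, with its canonical hierarchy. Fix a modal sentence $\varphi$ of width at most $w$, and $n\le\omega$. The letters $A,B,C$ range over occurrences of subformulas of $\varphi$, with their polarity in $\varphi$. Each negative occurrence $A$ of the form $\Box B$ is given its own justification variable $p_A$.

\begin{defn}[Quasi-realizations]
If $A$ is positive, $\Qu(A)$ is the closure under $\vee$ of the set of formulas listed below. If $A$ is negative, it is the closure under $\wedge$.
\begin{enumerate}
\item For $A$ atomic or $\bot$: the formula $A$.
\item For $A=B\to C$: all $\beta\to\gamma$ with $\beta\in\Qu(B)$ and $\gamma\in\Qu(C)$.
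\item For $A=\forall xB$: all $\forall x\beta$ with $\beta\in\Qu(B)$.
\item For positive $A=\Box B$: all $[t]\beta$ with $d(t)\le n$ and $\beta\in\Qu(B)$.
\item For negative $A=\Box B$: all $[p_A]\beta$ with $\beta\in\Qu(B)$.
\end{enumerate}
\end{defn}

Each $\Qu(A)$ is nonempty, and its members have the same free variables as $A$.

Call a pair $(\mathcal N,\mathcal P)$ of sets of arrows \emph{suitable} if $\A_n\subseteq\mathcal P$, and every restriction of a member of $\mathcal N$ to at most $w$ witnesses is in $\A_0$. Given such a pair, we read the negative boxes of $\varphi$ as $\Box_{\mathcal N}$ and the positive ones as $\Box_{\mathcal P}$.

\begin{lemma}[Truth lemma]\label{truth}
Fix a suitable pair. Let $\Gamma$ be a world, and let $v$ assign members of $\V$ to the free variables of $A$.
\begin{enumerate}
\item If $A$ is positive and $\alpha v\notin\Gamma$ for all $\alpha\in\Qu(A)$, then $\Gamma\nVdash Av$.
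\item If $A$ is negative and $\alpha v\in\Gamma$ for all $\alpha\in\Qu(A)$, then $\Gamma\Vdash Av$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on $A$. The cases of atoms and $\bot$ are immediate. Below, $\beta$ ranges over $\Qu(B)$ and $\gamma$ over $\Qu(C)$.

Let $A=B\to C$. If $A$ is positive, every $\beta v$ is in $\Gamma$ and no $\gamma v$ is. So $Bv$ is true and $Cv$ false. If $A$ is negative and $Bv$ is true, then some $\beta v$ is in $\Gamma$. Hence every $\gamma v$ is, and $Cv$ is true.

Let $A=\forall xB$. The negative case follows by instantiation. In the positive case, $\exists{*}\,\neg\beta\,v[x\mapsto *]\in\Gamma$ for every $\beta$. Since $\Qu(B)$ is closed under disjunction, saturation gives a single $a$ with $\beta\,v[x\mapsto a]\notin\Gamma$ for all $\beta$. So $B\,v[x\mapsto a]$ is false.

Let $A=\Box B$, and let $U$ be the set of witnesses of $Bv$. Suppose $A$ is negative, so that $|U|\le w$. Take $f\colon\Gamma\to\Delta$ in $\mathcal N$ defined on $U$. Its restriction to $U$ is in $\A_0$, and each $[p_A]\beta v$ is in $\Gamma\cap\Theta_0$. By \textbf{B1}, each $f(\beta v)$ is in $\Delta$. So $\Delta\Vdash f(Bv)$.

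Suppose $A$ is positive. We claim that
\[\{\theta\in\Gamma\cap\Theta_n\mid\theta\text{ is over }U\}\cup\{\neg\beta v\mid\beta\in\Qu(B)\}\]
is consistent. Otherwise $\vdash\theta\to\beta v$ for a single such $\theta$ and a single $\beta$. We have $\vdash\theta\to[t]\theta$ with $d(t)\le n$. Lemma~\ref{lift} then puts some $[e\cdot t]\beta v$ with $d(e\cdot t)\le n$ in $\Gamma$, contrary to the hypothesis. Extend the displayed set to a world $\Delta$. Then $\mathrm{id}_U\colon\Gamma\to\Delta$ is in $\A_n\subseteq\mathcal P$, and $\Delta\nVdash Bv$.
\end{proof}

Let $\Rl(A)$ be the set of formulas obtained from $A$ by replacing each negative box by its assigned $[p_B]$, and each positive box by some $[t]$ with $d(t)\le n$. An \emph{$A$-substitution} moves only variables assigned to boxes in $A$, and sends each such $p$ to a term of depth $0$ with no variable other than $p$. It preserves the depth of terms. If it fixes the variables assigned to boxes in $C$, it maps $\Rl(C)$ into itself.

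The next lemma is Fitting's condensing argument. We give the proof because we need to know that it does not increase depth.

\begin{lemma}[Condensing]\label{condense}
For every $\alpha\in\Qu(A)$ there are $\rho\in\Rl(A)$ and an $A$-substitution $\sigma$ such that $\vdash\alpha\sigma\to\rho$ if $A$ is positive, and $\vdash\rho\to\alpha\sigma$ if $A$ is negative.
\end{lemma}

\begin{proof}
By induction on $A$. For atoms and $\bot$, take $\rho=A$ and the identity substitution. In the other cases $\alpha$ is a finite disjunction or conjunction of formulas $\beta_i\to\gamma_i$, or $\forall x\beta_i$, or $[t_i]\beta_i$. Let $\beta\in\Qu(B)$ be the disjunction of the $\beta_i$ if $B$ is positive, and their conjunction otherwise. Let $\rho_B,\sigma_B$ be given for $\beta$ by the induction hypothesis.

Let $A=B\to C$, and define $\gamma,\rho_C,\sigma_C$ in the same way. Then $\alpha$ implies $\beta\to\gamma$ if $A$ is positive, and is implied by it if $A$ is negative. The substitutions $\sigma_B,\sigma_C$ move disjoint sets of variables and introduce no new ones, so they commute. Let $\sigma$ be their composite and $\rho=(\rho_B\sigma_C\to\rho_C\sigma_B)$. The required implication follows by applying $\sigma_C$ to the theorem for $B$, and $\sigma_B$ to the theorem for $C$.

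If $A=\forall xB$, take $\sigma=\sigma_B$ and $\rho=\forall x\rho_B$.

Let $A=\Box B$ be positive, and put $\sigma=\sigma_B$. Since $\vdash\beta_i\sigma\to\rho_B$, Lemma~\ref{lift} gives basic $e_i$ with $\vdash([t_i]\beta_i)\sigma\to[e_i\cdot t_i\sigma]\rho_B$. Take $\rho=[\sum_ie_i\cdot t_i\sigma]\rho_B$.

Let $A=\Box B$ be negative, with $p=p_A$. Since $\vdash\rho_B\to\beta_i\sigma_B$, there are basic $e_j$ such that, for a new variable $q$ and every $i$,
\[\textstyle\vdash[q]\rho_B\to[\sum_je_j\cdot q](\beta_i\sigma_B).\]
Let $\tau$ send $p$ to $\sum_je_j\cdot p$. Apply $\tau$ to this theorem, and then replace $q$ by $p$. We get $\vdash[p](\rho_B\tau)\to([p]\beta_i)\sigma_B\tau$. Take $\rho=[p](\rho_B\tau)$ and $\sigma=\sigma_B\tau$.
\end{proof}

\begin{pro}\label{engine}
If $\varphi$ is valid under some suitable pair, then it has a provable realization whose terms have depth at most $n$.
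\end{pro}

\begin{proof}
By Lemma~\ref{truth}, no world contains $\{\neg\alpha\mid\alpha\in\Qu(\varphi)\}$. By Proposition~\ref{expansion} this set is inconsistent. As $\Qu(\varphi)$ is closed under disjunction, one of its members is provable. Apply Lemma~\ref{condense} and closure under substitution.
\end{proof}

\begin{theor}[Characterization of rank]\label{main}
For every modal sentence $\varphi$ and every $n<\omega$,
\[\rk_o(\varphi)\le n\quad\text{iff}\quad\SL_o\vdash\varphi^{[n]}.\]
Moreover, $\rk_o(\varphi)$ is finite iff $\ML_o\vdash\varphi$.
\end{theor}

\begin{proof}
The implications from left to right follow from Proposition~\ref{proj}, the second by erasing indices. For the converses, use Theorem~\ref{sound} and Proposition~\ref{engine}. The suitable pairs are $(\A_0,\A_n)$ and, taking $n=\omega$, $(\A_\omega,\A_\omega)$.
\end{proof}

It follows that rank is the same for all constant specifications meeting our assumptions, and that the rank of a conjunction is the larger of the ranks of its conjuncts.

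\begin{coro}\label{compare}
For every modal sentence $\varphi$ we have $\rk_{\jq}(\varphi)\le2\,\rk_\jb(\varphi)$. Each rank is $0$ iff $\fosf\vdash\varphi$.
\end{coro}

\begin{proof}
By Lemma~\ref{priorlemma}, doubling all indices takes theorems of $\SL_\jb$ to theorems of $\SL_{\jq}$. For the second statement, $\SL_o$ contains $\fosf$ for $\Box_0$. Conversely, deleting every $\Box_k$ with $k\ge1$ takes theorems of $\SL_o$ to theorems of $\fosf$ for $\Box_0$, and leaves $\varphi^{[0]}$ unchanged.
\end{proof}

\section{The Case of Small Width}

Sentences of width at most one include the monodic sentences of \cite{WZ}, in which every boxed subformula has at most one free variable. We place no restriction on positive boxes.

\begin{theor}[Collapse]\label{collapse}
Let $\varphi$ be a sentence of width at most $w$, where $w$ is $0$ or $1$. If $\fosb\vdash\varphi$, then $\rk_\jb(\varphi)\le w$. If $\fosv\vdash\varphi$, then $\rk_{\jq}(\varphi)\le w+1$.
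\end{theor}

\begin{proof}
Use the canonical $o$-hierarchy. Let $\mathcal G$ be the set of arrows whose restrictions to $j$ witnesses lie in $\A_{w-j}$, for each $j\le w$. If $o=\jb$, put $\F=\mathcal G$ and $n=w$. If $o=\jq$, put $\F=\{f\mid f,f^{-1}\in\mathcal G\}$ and $n=w+1$. By Proposition~\ref{frame}, $\A_n\subseteq\F$, so $(\F,\F)$ is suitable. By Theorem~\ref{sound} and Proposition~\ref{engine}, it is enough to show that $\F$ is a constant $o$-frame.

It contains the identities and is closed under restriction and composition. If $o=\jq$ it is closed under inverses. If $w=0$, every arrow extending a member of $\F$ is in $\F$, and we are done.

Let $w=1$ and $f\in\F$. The empty restriction of $f$ is in $\A_1$. Given $a\notin\dom f$, extend this empty arrow to $\{a\mapsto a'\}\in\A_1$ with $a'\notin\ran f$. This arrow is in $\A_0$, and if $o=\jq$ so is its inverse. Membership in $\F$ tests only one witness at a time, so $f\cup\{a\mapsto a'\}\in\F$. Finally, let $o=\jb$ and $a'\notin\ran f$. The $\jb$ Condition, applied to the empty arrow, gives $\{a\mapsto a'\}\in\A_0$ with $a\notin\dom f$. Again $f\cup\{a\mapsto a'\}\in\F$.
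\end{proof}

With Proposition~\ref{counting}, this shows that a single term $\jb(t)$ is enough for realizing any monodic theorem of $\fosb$.

The bounds cannot be lowered. The sentence $\neg\Box\forall xP(x)\to\Box\neg\Box\forall xP(x)$ has width $0$ and is provable in $\fosv$ but not in $\fosf$. For width $1$ we have the following.

\begin{theor}[Optimality of Prior's derivation]\label{prior}
The sentence $\forall y\Box P(y)\to\Box\forall yP(y)$ has $\rk_\jb=1$ and $\rk_{\jq}=2$.
\end{theor}

\begin{proof}
By \textbf{Bb} and Corollary~\ref{compare}, it suffices to show that $\rk_{\jq}>1$. Take classical logic as the base. Let $I_0$ be generated from $\top$, $\bot$ and the atoms $P(x)$ by $\wedge,\vee,\exists$. Let $I_{k+1}$ be generated in the same way from the members of $I_k$ and their negations. The closed Henkin instances of these classes form a $\jq$-hierarchy.

Let $M$ have one element, which satisfies $P$. Let $N$ have one further element, which does not. The inclusion of $M$ in $N$ and the map from $N$ onto $M$ both preserve $P$. So formulas of $I_0$, evaluated at the element of $M$, have the same truth values in both structures. Hence every sentence of $I_1$ true in $M$ is true in $N$.

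Choose worlds $\Gamma$ and $\Delta$ containing the theories of $M$ and $N$. The empty arrow from $\Gamma$ to $\Delta$ is in $\A_1$, so $\Gamma\nVdash\Box_1\forall yP(y)$. But every $P(a)$ is in $\Gamma\cap\Theta_0$, so $\Gamma\Vdash\forall y\Box_0P(y)$. Now use Theorem~\ref{sound} and Proposition~\ref{proj}.
\end{proof}

\section{Rank and Interpolation}

Fix a finite set $\Omega$ of predicate symbols. If these predicates are rigid, any information expressed with them can be carried inside a box. We now calculate the depth needed to do so.

\begin{defn}[Transfer sentences]
For sentences $A,B$ without modalities, put
\[
\Rig=\bigwedge_{R\in\Omega}\forall\vec x\,(\Box R(\vec x)\vee\Box\neg R(\vec x)),
\qquad
T(A,B)=(\Box\Rig\wedge A\to\Box B).
\]
An \emph{interpolant} for $A,B$ is a classical sentence $\theta$ with predicates from $\Omega$ such that $A\to\theta$ and $\theta\to B$ are classically valid.
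\end{defn}

When $\Omega$ is the common vocabulary of $A$ and $B$, these are the Craig interpolants.

\begin{defn}[Quantifier classes]
Let $I^o_0$ be generated from $\top$, $\bot$ and the $\Omega$-literals by $\wedge,\vee,\exists$. Let $I^o_{k+1}$ be generated by the same operations from $I^o_k$ together with the formulas $\forall x\,\theta$ if $o=\jb$, or $\neg\theta$ if $o=\jq$, where $\theta\in I^o_k$.
\end{defn}

Thus $I^\jb_n$ consists of the $\Omega$-formulas in negation normal form with at most $n$ universal quantifiers on any branch. Up to equivalence, $I^{\jq}_n$ is the prefix class $\Sigma_{n+1}$.

\begin{theor}[Rank is interpolant complexity]\label{interp}
For sentences $A,B$ without modalities, $\rk_o(T(A,B))\le n$ iff $A,B$ have an interpolant in $I^o_n$.
\end{theor}

\begin{proof}
Let $H$ be $\Box\Rig$ with index $0$ on all its boxes. By Theorem~\ref{main}, the left side says that $\SL_o\vdash H\wedge A\to\Box_nB$.

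($\Leftarrow$) It is enough to show $\SL_o\vdash H\wedge\theta\to\Box_k\theta$ for all $\theta\in I^o_k$. We use induction on the generation of these classes. For literals, use $H$ and $\Box_0\psi\to\psi$. The cases of $\top,\bot,\wedge,\vee,\exists$ use only the normality of $\Box_k$ and classical logic. The inclusion of $I^o_k$ in $I^o_{k+1}$ uses $\Box_k\theta\to\Box_{k+1}\theta$.

If $o=\jb$, then $H\wedge\forall x\theta$ implies $\forall x\Box_k\theta$, and hence $\Box_{k+1}\forall x\theta$. If $o=\jq$, then $\neg\theta$ implies $\neg\Box_k\theta$, and hence $\Box_{k+1}\neg\Box_k\theta$. Also $H$ implies $\Box_{k+1}H$, and $H\wedge\neg\Box_k\theta\to\neg\theta$ is provable by the induction hypothesis. So $H\wedge\neg\theta$ implies $\Box_{k+1}\neg\theta$.

($\Rightarrow$) Take classical logic as the base, with the hierarchy of closed Henkin instances of the classes $I^o_k$. Arrows in $\A_0$ preserve $\Omega$-literals, so $H$ is true at every world. A closed formula without modalities is true at a world iff it belongs to it.

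Suppose there is no interpolant in $I^o_n$. Let $Z$ be the set of sentences of $I^o_n$ that imply $B$. It contains $\bot$ and is closed under disjunction, so $\{A\}\cup\{\neg\theta\mid\theta\in Z\}$ is consistent. Extend it to a world $\Gamma$. The sentences of $I^o_n$ in $\Gamma$ are closed under conjunction, and none implies $B$. Together with $\neg B$ they therefore extend to a world $\Delta$. The empty arrow from $\Gamma$ to $\Delta$ is in $\A_n$. Thus $H\wedge A\to\Box_nB$ fails at $\Gamma$, and by Theorem~\ref{sound} it is not provable.
\end{proof}

\section{The Case of Width Two}

Let $\Omega$ consist of unary predicates $O,W$ and a binary predicate $E$. Every transfer sentence then has width two and exactly eight occurrences of $\Box$. By Theorem~\ref{interp}, for an $\Omega$-sentence $\lambda$ the rank of $T(\lambda,\lambda)$ is the least $n$ such that $\lambda$ is equivalent to a sentence of $I^o_n$. We use two families of sentences. Put
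\begin{gather*}
\gamma_0(x)=W(x),\qquad\gamma_{i+1}(x)=\neg\exists y(E(x,y)\wedge\gamma_i(y)),\qquad\lambda_n=\exists x(O(x)\wedge\gamma_n(x)),\\
\kappa_m=\forall x_1\cdots\forall x_m\bigvee_{i<j}\neg E(x_i,x_j).
\end{gather*}
Up to equivalence, $\lambda_n$ lies in $I^{\jq}_n$ and in $I^\jb_{\lceil n/2\rceil}$, while $\kappa_m$ lies in $I^{\jq}_1$ and in $I^\jb_m$. The next two lemmas use standard classical arguments.

\begin{lemma}\label{alternation}
For $n\ge1$, no $\Sigma_n$ sentence over $\Omega$ agrees with $\lambda_n$ on all countably infinite structures.
\end{lemma}

\begin{proof}
By the arithmetical hierarchy theorem there is a $\Sigma^0_{n+1}$ set $Y\subseteq\mathbb N$ that is not $\Sigma^0_n$. For a computable relation $C$ we can write
\[j\in Y\iff\exists x_0\neg\exists x_1\cdots\neg\exists x_n\,C(j,x_0,\dots,x_n).\]
Let $M_j$ consist of the sequences of natural numbers of lengths $1$ to $n+1$. Let $O$ hold of those of length $1$, let $E$ be extension by one entry, and let $W$ hold of those $s$ of length $n+1$ with $C(j,s)$. Then $M_j\models\lambda_n$ iff $j\in Y$. These structures are uniformly computable. So the set of $j$ for which $M_j$ satisfies a given $\Sigma_n$ sentence is $\Sigma^0_n$, and cannot be $Y$.
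\end{proof}

\begin{lemma}\label{clique}
For $m\ge2$, $\kappa_m$ is not equivalent to a sentence of $I^\jb_{m-1}$.
\end{lemma}

\begin{proof}
We use undirected graphs without loops, with $O$ and $W$ empty. Build a graph $N$ in $\omega$ stages, starting from an $m$-clique $K$. At each stage, for every finite set $S$ of existing vertices that contains no $(m-1)$-clique, add a new vertex joined exactly to $S$. Then $K$ is the only $m$-clique of $N$. Let $M=N\setminus K$, so that $\kappa_m$ is true in $M$ and false in $N$. By construction:
\begin{itemize}
\item[$(\dagger)$] If $S\subseteq F\subseteq N$ are finite and $S$ contains no $(m-1)$-clique, then some vertex of $M\setminus F$ has exactly $S$ as its set of neighbours in $F$.
\end{itemize}

We claim that a finite partial isomorphism $h$ from $M$ to $N$ with $|K\cap\ran h|+k<m$ preserves the formulas of $I^\jb_k$. The proof is by induction on formulas, and only the quantifiers need attention.

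For $\exists$, let $a\in M\setminus\dom h$. Its neighbours in $\dom h$ contain no $(m-1)$-clique. By $(\dagger)$ we can extend $h$ to $a$ with a value outside $K$.

For $\forall$, we have $k\ge1$. Let $a'\in N\setminus\ran h$. The set $\ran h\cup\{a'\}$ does not include $K$, so the neighbours of $a'$ in $\ran h$ contain no $(m-1)$-clique. By $(\dagger)$ we can extend $h$ so that $a'$ is in its range. The extension satisfies the inequality for $k-1$.

This proves the claim. Apply it to the empty map with $k=m-1$.
\end{proof}

\begin{theor}[The possible ranks]\label{spectrum}
As $\varphi$ ranges over the sentences provable in $\fosb$, the pairs $(\rk_\jb(\varphi),\rk_{\jq}(\varphi))$ are exactly $(0,0)$ and the pairs of integers $(m,n)$ with $1\le n\le2m$. Each occurs for a sentence of width two.
\end{theor}

\begin{proof}
Theorem~\ref{main} and Corollary~\ref{compare} exclude all other pairs. By Lemma~\ref{alternation} and the same corollary, $T(\lambda_n,\lambda_n)$ has ranks $(\lceil n/2\rceil,n)$. This gives the pairs with $m\le1$. For $m\ge2$, Lemma~\ref{clique} and the corollary show that $T(\kappa_m,\kappa_m)$ has ranks $(m,1)$. If $1\le n\le2m$, its conjunction with $T(\lambda_n,\lambda_n)$ has ranks $(m,n)$. These sentences are provable in $\fosb$ because $\rk_\jb$ is finite.
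\end{proof}

Auxiliary predicates allow short sentences to require very complex interpolants. This classical phenomenon was studied by Friedman \cite{Friedman}. We give a direct argument for the form we need.

\begin{theor}\label{noncomp}
Neither rank is bounded by a computable function of the length of the sentence, even on theorems of $\fosb$ with width two and eight occurrences of $\Box$.
\end{theor}

\begin{proof}
Let $e$ be a register machine, started at instruction $0$ with all registers zero. We use new predicates $Z$, $S$, $G$, $\mathit{Out}$, and a predicate $C_i$ for each instruction $i$, with one argument for each register. Let $D_e$ be the conjunction of $\exists uZ(u)$, $\forall u\exists vS(u,v)$, and the universal closures of the following formulas.
\begin{itemize}
\item $Z(u)\to C_0(u,\dots,u)$.
\item $C_i(\vec u)\wedge S(u_j,v)\to C_{i'}(\vec u[v/u_j])$, if $i$ increments register $j$ and goes to $i'$.
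\item $C_i(\vec u)\wedge Z(u_j)\to C_{i'}(\vec u)$ and $C_i(\vec u)\wedge S(v,u_j)\to C_{i''}(\vec u[v/u_j])$, if $i$ goes to $i'$ when register $j$ is zero, and otherwise decrements it and goes to $i''$.
\item $C_i(\vec u)\to\mathit{Out}(u_1)$, if $i$ halts.
\item $Z(u)\to(G(u,x)\leftrightarrow W(x))$.
\item $S(u,v)\to(G(v,x)\leftrightarrow\neg\exists y(E(x,y)\wedge G(u,y)))$.
\end{itemize}
Write $\delta(u)$ for $\exists x(O(x)\wedge G(u,x))$, and put
\[
A_e=D_e\wedge\forall u(\mathit{Out}(u)\to\delta(u)),\qquad
B_e=\bigl(D_e\to\exists u(\mathit{Out}(u)\wedge\delta(u))\bigr).
\]

Suppose $e$ halts with $n$ in its first register. In any model of $D_e$, choose elements $a_0,a_1,\dots$ with $Z(a_0)$ and $S(a_i,a_{i+1})$. Induction along the computation gives $\mathit{Out}(a_n)$. Induction on $i$ shows that $G(a_i,x)$ is equivalent to $\gamma_i(x)$. Hence $\lambda_n$ is an interpolant for $A_e,B_e$.

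Every countably infinite $\Omega$-structure has an expansion satisfying $D_e$. Identify its domain with $\mathbb N$, and let $Z,S$ be zero and successor. Let the $C_i$ hold of the configurations actually reached, let $\mathit{Out}=\{n\}$, and let $G(i,x)$ mean $\gamma_i(x)$. In this expansion $A_e$, $B_e$ and $\lambda_n$ have the same truth value. So every interpolant agrees with $\lambda_n$ on countably infinite structures.

By Theorem~\ref{interp}, Lemma~\ref{alternation} and Corollary~\ref{compare}, $T(A_e,B_e)$ has ranks $(\lceil n/2\rceil,n)$. In particular it is a theorem of $\fosb$. It is computable from $e$, so a computable bound on either rank would give a computable bound on the outputs of halting machines. Any machine can be effectively modified to output its running time, so this would decide the halting problem.
\end{proof}

\section{Future Work}

Our canonical hierarchy relies on positive introspection, which puts the formulas $[p]\beta$ in $\Theta_0$. For justification counterparts of $\mathsf K$ or $\mathsf T$ with the Barcan formula another construction is needed, and we have not determined the ranks there.

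The absence of equality also matters. It lets us choose every witness outside a given finite set, and the proof of Theorem~\ref{collapse} uses this to assemble arrows one witness at a time. We do not know whether a single application of $\jb$ still suffices for monodic theorems once equality is added.

\end{document}
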